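# The Price of Damping in Transient Synchronization: Minimal Bandwidth for Robust Pole Placement in Networks of Identical Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transient synchronization, the disagreement within a group has to decay faster than its common motion. A standard specification confines the poles of the disagreement to a region with decay rate $\gamma$, sector half-angle $\theta\in(0,\pi/2]$, and radius $r$, which we call the bandwidth. We study how the least possible $r$ grows with the network for identical controllable linear agents. The minimum ranges over all linear time-invariant distributed couplings, of any order, that retain the common motion and have sensitivity at most $c$. Here $c$ bounds the displacement of the poles under perturbations and the size of the synchronous controller states, and it is assumed to exceed a constant independent of the graph.

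Let $p=2-2\theta/\pi$. On every directed graph with $N$ nodes whose shallowest spanning tree has depth $R$, the least bandwidth is of exact order $(1+R/\log c)^p$ whenever $c\ge N$. For platoons, the condition $c\ge N$ is not needed. At fixed sensitivity, a bidirectional platoon with damping ratio $1/2$ therefore needs bandwidth of order $N^{4/3}$, while static diffusive coupling needs at least order $N^2$. For fixed $c$ and undirected graphs, we determine the least bandwidth within a factor of order $(\log N)^{p/2}$ in general and within a constant factor for planar graphs. We also characterize the bounded-degree families on which it stays bounded.

## I. Introduction

Vehicle platoons and robot formations should keep their shape while they recover from a disturbance. The errors between the agents should vanish quickly and with little oscillation, and the controllers should be neither very fast nor very sensitive. These demands are easy to reconcile in a small group. In a large group they compete, because information passes only between neighbors. This paper quantifies the resulting trade-off.

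### A. Related Work

Seyboth, Ren, and Allgöwer [1] introduced transient synchronization into cooperative output regulation. They couple the transient state components of the agents through a common static gain. Using the LMI regions of [2], they place the synchronization poles in a region $S(\gamma,r,\theta)$. They point out that their conditions may be conservative and that the placement is not guaranteed under perturbations [1, Remarks 1 and 3]. Which regions can be reached robustly on a given graph, by any distributed controller, is left open.

Later designs treat a decay rate with a gain bound [3], a phase condition involving damping [4], and decentralized certificates for pole regions [5]. Each concerns a prescribed controller or interconnection structure.

Scaling laws are known for particular architectures. The stability margin of a symmetric platoon is of order $N^{-2}$. Mistuning improves it to $N^{-1}$ [6], and a fixed asymmetry makes it independent of $N$ [7]. In the class studied in [8], the latter entails exponential amplification. Limits of local feedback on lattices are derived in [9], and scalability on expanders is discussed in [10]. Second-order iterations replace the Laplacian eigenratio by its square root [11]. These results do not give the cost of a damping constraint.

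Several of our tools have established origins:

- The lower bound uses the Bernstein–Walsh argument, familiar from matrix iterations [12].
- The construction uses constant-phase elements and their rational approximation [13], [14]. Fractional-order networks are analyzed in [15].
- The agents track synchronized internal models, as in [16], [17].
- The graph invariants are exponential versions of the spread constant [18] and of maximum variance unfolding, whose duality with edge weights appears in [19].
- Olesker-Taylor and Zanetti [20] removed bottlenecks of Markov chains by adding mass along a weighted breadth-first tree, obtaining a relaxation time of at most the order of the squared diameter. Both of our weight constructions build on their idea.

### B. Contribution

We fix identical controllable agents, an angle $\theta$, and a rate $\gamma$ that exceeds the decay rate of the common motion. We then minimize the bandwidth over all linear time-invariant distributed couplings of sensitivity at most $c$, where $c$ exceeds a constant $c_0$. The controllers may differ between agents and may be designed with full knowledge of the graph. Let $r^\star$ be the infimum and let $p=2-2\theta/\pi$.

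First, for every directed graph with a spanning tree we prove

$$\Big(1+\frac{R}{\log (cN)}\Big)^{p}\ \lesssim\ r^\star\ \lesssim\ \Big(1+\frac{R}{\log c}\Big)^{p}.$$

The bounds match for $c\ge N$. On platoons the upper bound is sharp for every $c\ge c_0$. The exponent moves from $1$ without a damping constraint toward $2$ as the poles are forced onto the real axis. To our knowledge, neither the necessity nor the attainability of this exponent was known.

Second, for fixed $c$ and undirected graphs, we replace $R$ by a width $\tau$ that can be much smaller. We obtain $r^\star\asymp\tau^p$ on graphs excluding a fixed minor, and on bounded-degree graphs if $\theta=\pi/2$. For general undirected graphs a gap of order $(\log N)^{p/2}$ remains.

Third, for fixed $c$, a family of undirected bounded-degree graphs admits a size-independent bandwidth if and only if $\tau$ is bounded. A size-independent bandwidth is also possible, with high probability, on the giant component of a sparse random graph, where the static coupling of [1] cannot achieve it.

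### C. Outline

Sections II and III contain the notation and the problem. Section IV proves the lower bounds, and Section V constructs the coupling. Sections VI and VII give the main results for directed and undirected graphs. Section VIII concludes.

## II. Preliminaries

The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is a coordinate vector. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Unless stated otherwise, **constants depend only on the agent matrices, $\gamma$, and $\theta$**. Rational functions are extended across removable singularities.

For $r\ge\gamma>0$ and $\theta\in(0,\pi/2]$, put $\varphi=\pi-\theta$, $p=2\varphi/\pi$, and

$$\Sigma=\{-te^{\mathrm i\alpha}:t\ge0,\ |\alpha|\le\theta\},\qquad S_\infty=\Sigma\cap\{\operatorname{Re}s\le-\gamma\},$$

$$S=S(\gamma,r,\theta)=S_\infty\cap\{|s|\le r\}.$$

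Let $\mathcal G$ be a connected graph on $\{1,\dots,N\}$, with $N\ge2$. For a map $f$ from the nodes to a Euclidean space, let $\bar f$ be its mean and set

$$\|f\|_{\rm rms}^2=\frac1N\sum_k\|f_k\|^2,\qquad \|f\|_{\exp}=\inf\Big\{t>0:\frac1N\sum_ke^{\|f_k\|/t}\le2\Big\}.$$

Both are norms. The inequality $e^t\ge1+t^2/2$ for $t\ge0$ and Jensen's inequality give, for every constant $x$,

$$\|f\|_{\rm rms}\le\sqrt2\,\|f\|_{\exp},\qquad \|f-\bar f\|_{\exp}\le2\|f-x\|_{\exp}.\tag{1}$$

Suppose that, for all $d>0$, the fraction of nodes with $\|f_k\|\ge d$ is at most $Ke^{-d/d_0}$, where $K\ge1$. Then the mean of $e^{\|f_k\|/(2d_0)}$ is at most $1+K$, and Jensen's inequality gives

$$\|f\|_{\exp}\le2d_0\log_2(1+K).\tag{2}$$

We call $f$ *nonexpansive* if $\|f_k-f_j\|\le1$ on every edge, regardless of its direction. The *widths* of $\mathcal G$ are

$$\rho=\sup_{f\text{ real}}\|f-\bar f\|_{\exp},\qquad \tau=\sup_f\|f-\bar f\|_{\exp},\qquad \tau_2=\sup_f\|f-\bar f\|_{\rm rms}.$$

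All three suprema range over nonexpansive maps, of arbitrary dimension in the last two.

**Lemma 1.** *We have $\tau\ge0.7$ and $\rho\le\tau\le\rho+2\tau_2\lesssim\rho\sqrt{\log N}$.*

*Proof.* The map $f_k=\mathbf e_k/\sqrt2$ gives $\tau\ge1/(2\log2)$. Now let $f$ be nonexpansive with $\bar f=0$. The real map $k\mapsto\|f_k\|$ is nonexpansive and has mean at most $\tau_2$. Hence $\tau\le\rho+\tau_2/\log2$.

For a standard Gaussian vector $g$, let $Z$ be the maximum of $|g^{\mathsf T}(f_k-f_j)|$ over the edges. Then $\mathbb EZ^2\lesssim\log N$, and (1) gives $\|f\|_{\rm rms}^2=\mathbb E\|g^{\mathsf T}f\|_{\rm rms}^2\le2\rho^2\,\mathbb EZ^2$. ∎

## III. Problem Setup

### A. Agent Models

Consider the agents of [1, Section V], with common matrices $A$ and $B$, a global external signal $d^g$, and local signals $d_k^\ell$. Solutions $\Pi,\Gamma$ of the local regulator equations define the transient components $\epsilon_k=x_k-\Pi_k^gd^g-\Pi_k^\ell d_k^\ell\in\mathbb R^n$. The input $u_k=-F\epsilon_k+\Gamma_k^gd^g+\Gamma^\ell_kd_k^\ell+\nu_k$ yields

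$$\dot\epsilon_k=\tilde A\epsilon_k+B\nu_k,\qquad \tilde A=A-BF.\tag{3}$$

Only (3) is used below. We do not require $\tilde A$ to be Hurwitz, so ordinary consensus and state synchronization are included.

### B. Information Structure

Agent $k$ receives data from its neighbors $\mathcal N_k$ in a directed graph $\mathcal G$. A *distributed coupling* is any system

$$\dot z_k=\sum_{j\in\mathcal N_k\cup\{k\}}(A^c_{kj}z_j+B^c_{kj}\epsilon_j),\qquad \nu_k=\sum_{j\in\mathcal N_k\cup\{k\}}(C^c_{kj}z_j+D^c_{kj}\epsilon_j)\tag{4}$$

with real matrices of arbitrary finite dimensions. With $\xi_k=(\epsilon_k,z_k)$, the closed loop is $\dot\xi=M\xi$. The block $(M^i)_{kj}$ vanishes unless there is a directed path of length at most $i$ from $j$ to $k$. The least depth of a spanning tree is

$$R=\min_j\max_k\operatorname{dist}(j\to k).$$

### C. The Robust Synchronization Problem

**Problem 1.** Given $r\ge\gamma$ and $c\ge1$, find a coupling (4) with the following properties.

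**P1)** There is a real matrix $V$ with $MV=V\tilde A$ and $\|V\|\le c$ whose rows corresponding to $\epsilon$ form $N^{-1/2}\mathbf 1\otimes I_n$.

**P2)** Let the columns of $U$ be an orthonormal basis of $(\operatorname{im}V)^\perp$, and put $M''=U^{\mathsf T}MU$. Then the spectrum of $M''$ lies in $S$, and

$$\|(sI-M'')^{-1}\|\le\frac{c}{\operatorname{dist}(s,S)}\qquad\text{for all }s\notin S.$$

We call $c$ the *sensitivity*. The infimum of the feasible $r$ is denoted by $r^\star=r^\star(\mathcal G,c)$.

Condition P1 retains every common motion of the uncoupled agents, with controller states of bounded relative size. It implies $U^{\mathsf T}M=M''U^{\mathsf T}$. Thus $M''$ governs the synchronization error $U^{\mathsf T}\xi$.

Condition P2 is robust pole placement. It holds exactly when, for every complex perturbation $X$, the eigenvalues of $M''+X$ lie within distance $c\|X\|$ of $S$. Some such condition is essential. On a directed tree, a static coupling places all synchronization poles at one point with a gain independent of $N$, but these poles can be extremely sensitive.

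Integrating $s(sI-M'')^{-1}$ over $|s|=2r$ shows that P2 also bounds the gain:

$$\|M''\|\le4cr.\tag{5}$$

If $\tilde A$ is Hurwitz, then so is $M$, and output regulation is preserved. This remains true with the observers of [1], whose errors are autonomous and enter the loop as decaying inputs.

### D. List of Assumptions

The following are in force throughout.

**Assumption 1.** The pair $(\tilde A,B)$ is controllable.

**Assumption 2.** The matrix $\tilde A$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>-\gamma$. We fix a unit eigenvector $\zeta$ for it.

**Assumption 3.** The graph $\mathcal G$ has a directed spanning tree.

Assumption 1 is used only in the construction. Assumption 2 says that synchronization must be faster than the common motion. Assumption 3 means that $R$ is finite.

**Remark 1.** On an undirected graph with Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_N$, the coupling of [1],

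$$\nu_k=H\sum_{j\in\mathcal N_k}(\epsilon_j-\epsilon_k),\tag{6}$$

makes $M''$ orthogonally similar to $\operatorname{diag}_{k\ge2}(\tilde A-\lambda_kBH)$. Since $(\mu I-\tilde A+\lambda_2BH)\zeta=\lambda_2BH\zeta$, condition P2 gives $c\lambda_2\|BH\|\gtrsim1$. By (5), $\lambda_N\|BH\|\lesssim cr$. Hence (6) requires $r\gtrsim\lambda_N/(c^2\lambda_2)$.

## IV. Limits of Distributed Pole Placement

In this section, fix any solution of Problem 1. Put $\xi^\circ=V\zeta$. Then $M\xi^\circ=\mu\xi^\circ$ and $\|\xi^\circ\|\le c$, and every $\epsilon$-block of $\xi^\circ$ equals $\zeta/\sqrt N$. Let $\xi^{(j)}$ be obtained from $\xi^\circ$ by setting the blocks of all agents other than $j$ to zero.

The first lemma limits the number of moments in which the synchronization error can imitate the slow mode $\mu$.

**Lemma 2.** *Let $J\ge1$ be an integer. Suppose that finitely many row vectors $\eta_j$ and vectors $y_j$ satisfy $\eta_jV=0$ and*

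$$\sum_j\eta_jM^iy_j=\mu^i,\qquad i=0,\dots,J-1.$$

*Then $\Theta=\sum_j\|\eta_j\|\|y_j\|$ satisfies $c\,\Theta\gtrsim\exp\big(J/(Cr^{1/p})\big)$.*

*Proof.* The case $i=0$ gives $\Theta\ge1$. Define

$$G(s)=\sum_j\eta_jU(sI-M'')^{-1}U^{\mathsf T}y_j,\qquad h(s)=\frac{1-(s-\mu)G(s)}{s+\gamma}.$$

Since $\eta_j=\eta_jUU^{\mathsf T}$ and $U^{\mathsf T}M=M''U^{\mathsf T}$, we have $G(s)=(s-\mu)^{-1}+O(s^{-J-1})$ at infinity. Thus $h$ is analytic outside $S$ and vanishes to order at least $J+1$ at infinity. Moreover, $h(\mu)=1/(\mu+\gamma)$.

Let $\delta=(\operatorname{Re}\mu+\gamma)/2$, and let $S_\delta$ be the closed $\delta$-neighborhood of $S$, a compact convex set. Outside its interior, $|s+\gamma|\ge\delta$ and $|G|\le c\Theta/\delta$, so that $|h|\lesssim c\Theta$. Let $g$ be the Green function of the complement of $S_\delta$ with pole at infinity. The maximum principle for the subharmonic function $\log|h|+Jg$ gives

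$$e^{Jg(\mu)}\lesssim c\,\Theta.$$

It remains to show that $g(\mu)\gtrsim r^{-1/p}$. Put $x_0=\delta/\sin\theta$ and $r_1=r+\delta+x_0+1\asymp r$. The set $S_\delta$ lies both in $x_0+\Sigma$ and in the disc $|s-x_0|\le r_1$. Comparison with the Green function of this disc gives $g\ge1$ on $|s-x_0|=er_1$.

In the circular sector $|\arg(s-x_0)|<\varphi$, $|s-x_0|<er_1$, it follows that

$$g(s)\ge\operatorname{Re}\Big(\frac{s-x_0}{er_1}\Big)^{1/p}.$$

Indeed, the right side is harmonic, is at most $1$ on the arc, and vanishes on both rays because $\varphi/p=\pi/2$. Therefore $g(x_0+1)\gtrsim r^{-1/p}$.

Finally, $g$ is positive and harmonic in the fixed half plane $\operatorname{Re}s>\delta-\gamma$, which contains $\mu$ and $x_0+1$. Harnack's inequality gives $g(\mu)\gtrsim g(x_0+1)$. ∎

**Lemma 3.** *We have $R\lesssim r^{1/p}\log(cN)$ and $\rho\lesssim r^{1/p}\log(2c)$.*

*Proof.* For each $j$, choose $k(j)$ with $\operatorname{dist}(j\to k(j))\ge R$, where the distance may be infinite. Define

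$$\eta_j\xi=\sqrt N\,\zeta^*(\bar\epsilon-\epsilon_{k(j)}),\qquad y_j=\xi^{(j)}.$$

Then $\eta_jV=0$. For $i<R$, the vector $M^iy_j$ vanishes at agent $k(j)$, while $\sum_jM^iy_j=\mu^i\xi^\circ$. Hence Lemma 2 applies with $J=R$. Since $\|\eta_j\|\le\sqrt N$ and $\sum_j\|y_j\|\le c\sqrt N$, we have $\Theta\le cN$. This proves the first claim.

For the second, let $f$ be real and nonexpansive, with median $0$. For $d>0$, put $\mathcal A=\{f\ge d\}$ and $\mathcal B=\{f\le0\}$, and assume $\mathcal A\neq\emptyset$. Note that $|\mathcal A|\le|\mathcal B|$. Use the single pair

$$\eta\xi=\sqrt N\,\zeta^*\Big(\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\epsilon_k-\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\epsilon_k\Big),\qquad y=\sum_{j:\,f_j>d/2}\xi^{(j)}.$$

For $i<d/2$, the vector $M^iy$ agrees with $\mu^i\xi^\circ$ on $\mathcal A$ and vanishes on $\mathcal B$. Lemma 2, with $J=\lceil d/2\rceil$ and $\Theta\le c\sqrt{2N/|\mathcal A|}$, gives

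$$|\mathcal A|/N\lesssim c^4\exp\big(-d/(Cr^{1/p})\big).$$

The same bound holds for $-f$. Now apply (2) and (1). ∎

**Lemma 4.** *If $\mathcal G$ is undirected with maximum degree $\Delta$, then $\tau\lesssim c^4\Delta r$.*

*Proof.* Since $p\ge1$ and $r\ge\gamma$, Lemmas 1 and 3 reduce the claim to the same bound for $\tau_2$. If $N<2(\Delta+1)$, it follows from $\tau_2\le N$. So let $N\ge2(\Delta+1)$.

The vector $y=M\xi^{(j)}$ then vanishes on at least half of the agents. Write $y=Vx+UU^{\mathsf T}y$. The $\epsilon$-blocks of those agents show that $\|x\|\le\sqrt2\|U^{\mathsf T}y\|$. By (5),

$$\|M\xi^{(j)}\|\le3c\|M''U^{\mathsf T}\xi^{(j)}\|\le12c^2r\|\xi^{(j)}\|.$$

Let $f$ be nonexpansive with mean zero and components $f^i$. Put $y^i=\sum_jf_j^i\xi^{(j)}$. The $k$-th block of $(M-\mu I)y^i$ is $\sum_{j\in\mathcal N_k}(f^i_j-f^i_k)M_{kj}\xi_j^\circ$. The Cauchy–Schwarz inequality therefore gives

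$$\sum_i\|(M-\mu I)y^i\|^2\le\Delta\sum_j\|M\xi^{(j)}\|^2\le144\,\Delta c^6r^2.$$

The $\epsilon$-part of $y^i$ has norm $\|f^i\|_{\rm rms}$ and is orthogonal to all synchronous vectors. Together with P2 at $s=\mu$, this shows

$$\|f^i\|_{\rm rms}\le\|U^{\mathsf T}y^i\|\lesssim c\|(M-\mu I)y^i\|.$$

Summing the squares yields $\tau_2\lesssim c^4\sqrt\Delta\,r$. ∎

## V. The Distributed Coupling

The design starts from a scalar network that ignores the damping constraint. Each of its integrators is then replaced by a filter that approximates a fractional integrator of order $1/p$.

### A. The Constant-Phase Filter

Let $\Omega=\mathbb C\setminus(-1+\Sigma)$. For $s\in\Omega$, write $\psi=|\arg(s+1)|<\varphi$. Then

$$|s+t|\asymp|s|+t\quad(t\ge2),\qquad \operatorname{dist}(s,-1+\Sigma)\le(\varphi-\psi)|s+1|.\tag{7}$$

The first relation follows from $|s+t|\ge\cos(\varphi/2)(|s+1|+t-1)$. We consider functions

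$$\chi(s)=m_0s+\sum_{i=1}^q\frac{m_is}{s+t_i},\qquad m_0,\dots,m_q>0,\quad t_i\ge2.\tag{8}$$

For $s\in\Omega$, the summands of $\chi(s)/s$ lie in a cone of opening at most $\varphi<\pi$. Hence

$$|\chi(s)|\ge\cos(\varphi/2)\,\chi(|s|).\tag{9}$$

**Lemma 5.** *For every $\ell\ge2$, there is a function (8) with $q\lesssim\log^2\ell$ and*

$$t_i\lesssim\ell^p,\qquad \frac{\ell+\sum_{i\ge1}m_i}{m_0}\lesssim\ell^p,\qquad\chi'(0)\lesssim1,\tag{10}$$

*such that every $s\in\Omega$ satisfies*

$$|\chi(s)|\ge2\ell\qquad\text{or}\qquad1+\operatorname{Re}\chi(s)\gtrsim(\varphi-\psi)(1+|\chi(s)|).\tag{11}$$

*Proof.* For $\theta=\pi/2$, take $\chi(s)=s/2$. Then $1+\operatorname{Re}\chi=(1+|s+1|\cos\psi)/2$, which gives (11).

Now let $\theta<\pi/2$, so that $1<p<2$. Put

$$\delta=\frac1{4(1+\log\ell)},\qquad a=\frac1p-\delta.$$

Then $1/4\le a\le1/p<1$ and $\ell^{1/a}\le e^2\ell^p$. The integral formula for fractional powers gives

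$$\chi_0(s):=\frac{(s+2)^a-2^a}4=s\int_2^\infty\frac{dm(t)}{s+t},\qquad dm(t)=\frac{\sin\pi a}{4\pi}\,\frac{(t-2)^a}{t}\,dt.$$

We have $|\arg(s+2)|\le\psi$ and $\pi/2-a\psi=a(\varphi-\psi)+\delta\varphi$. Therefore

$$1+\operatorname{Re}\chi_0(s)\ge\tfrac14|s+2|^a\cos(a\psi)\gtrsim(\varphi-\psi+\delta)|s+2|^a.\tag{12}$$

Let $Q\ge2$ be a large constant. Until it is fixed, implied constants do not depend on it. Put $T=Q\ell^{1/a}$ and $t_i=2(1+\delta/Q)^{i-1}$. Let $T'=t_{q+1}$ be the first of these points that is at least $QT$. Define

$$m_i=m([t_i,t_{i+1}])\quad(1\le i\le q),\qquad m_0=\frac12\int_{T'}^\infty\frac{dm(t)}t\asymp T'^{\,a-1}.$$

Write $\chi-\chi_0=\Xi_1+\Xi_2$, where $\Xi_1$ is the quadrature error on $[2,T']$. For $t\in[t_i,t_{i+1}]$, (7) gives

$$\Big|\frac1{s+t_i}-\frac1{s+t}\Big|\lesssim\frac{\delta/Q}{|s|+t}.$$

Hence $|\Xi_1|\lesssim(\delta/Q)\chi_0(|s|)\lesssim(\delta/Q)|s+2|^a$. For large $Q$, this is absorbed by the term $\delta$ in (12).

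Let $|s|\le T$. For $t\ge T'$ we have $1/(s+t)=(1+O(1/Q))/t$. Consequently,

$$\Xi_2=m_0s-s\int_{T'}^\infty\frac{dm(t)}{s+t}=-m_0s\,\big(1+O(1/Q)\big),\qquad |\Xi_2|\lesssim Q^{1/p-1}|s+2|^a.$$

Put $\psi_1=(\varphi+\pi/2)/2\in(\pi/2,\varphi)$ and distinguish two cases.

- If $\psi\ge\psi_1$, then $|\arg s|\ge\psi_1$. For large $Q$ this gives $\operatorname{Re}\Xi_2\ge0$.
- If $\psi<\psi_1$, then $\varphi-\psi\gtrsim1$. For large $Q$, the error $\Xi_2$ is absorbed by this term in (12).

Also $1+|\chi|\lesssim|s+2|^a$. Thus the second alternative in (11) holds for $|s|\le T$.

The same error estimates give $\chi(T)\gtrsim T^a\ge Q^{1/4}\ell$ for large $Q$. Since $\chi$ increases on the positive axis, (9) gives the first alternative for $|s|\ge T$ once $Q$ is large enough. We fix such a $Q$.

Finally, $T'\lesssim\ell^p$, $\ell+\sum_{i\ge1}m_i\lesssim T'^{\,a}$, and $\chi'(0)\le2\chi_0'(0)\lesssim1$. This proves (10). The number of terms satisfies $q\lesssim\delta^{-1}\log T'\lesssim\log^2\ell$. ∎

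### B. From a Scalar Network to the Coupling

**Definition 1.** Let $\ell\ge2$ and $b\ge1$. An *$(\ell,b)$-prototype* is a real square matrix $L$, each of whose coordinates is assigned to an agent, with the following properties.

1. We have $\|L\|\le\ell$. A row assigned to agent $k$ involves only coordinates of agents in $\mathcal N_k\cup\{k\}$.
2. There are real vectors $v,w$ of norm at most $b$ with $Lv=0$, $w^{\mathsf T}L=0$, $w^{\mathsf T}v=1$, and $\|e^{-Lt}-vw^{\mathsf T}\|\le be^{-t}$ for $t\ge0$.
3. Each agent $k$ has a coordinate $i(k)$ with $v_{i(k)}\ge N^{-1/2}$.

**Theorem 1.** *Given an $(\ell,b)$-prototype, construct a coupling as follows.*

- *Take $\chi$ from Lemma 5. Let $\Lambda$ be the symmetric matrix, indexed by $0,\dots,q$, with*
$$\Lambda_{00}=\sum_{i\ge1}\frac{m_i}{m_0},\qquad\Lambda_{ii}=t_i,\qquad\Lambda_{0i}=\Lambda_{i0}=-\sqrt{\frac{m_it_i}{m_0}}\quad(i\ge1)$$
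*and all other entries zero. Put $K=-I\otimes\Lambda-m_0^{-1}L\otimes\mathbf e_0\mathbf e_0^{\mathsf T}$.*
- *Let $u$ be the unit vector in the direction of $(\sqrt{m_0},\sqrt{m_1/t_1},\dots,\sqrt{m_q/t_q})$. Let $E$ be the matrix with $k$-th row $(\mathbf e_{i(k)}\otimes u)^{\mathsf T}/(\sqrt N\,v_{i(k)})$.*
- *Put $\varrho=\|\tilde A\|+1$ and $\beta=\gamma+\varrho/\sin\theta$. Choose $H$ such that all eigenvalues of $\tilde A-BH$ equal $-\beta$.*

*Then the coupling*

$$\dot z=(\beta K\otimes I_n+I\otimes\tilde A)z,\qquad\nu=(E\otimes H)z-(I_N\otimes H)\epsilon\tag{13}$$

*solves Problem 1 for some $r\lesssim\ell^p$ and $c\lesssim b^2$. It uses $O(\log^2\ell)$ states per coordinate of the prototype.*

*Proof.* The coupling has the form (4), and (10) gives $\|M\|\lesssim\ell^p$. We have $\Lambda u=0$. By interlacing, all other eigenvalues of $\Lambda$ are at least $2$.

*Step 1: the scalar resolvent.* Put $P=vw^{\mathsf T}$, $\Pi=P\otimes uu^{\mathsf T}$, and

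$$y(s)=\Big(\sqrt{m_0},\frac{\sqrt{m_1t_1}}{s+t_1},\dots,\frac{\sqrt{m_qt_q}}{s+t_q}\Big)^{\mathsf T}.$$

Eliminating the indices $1,\dots,q$ from $sI-K$ leaves the Schur complement $(\chi(s)I+L)/m_0$. On the range of $P\otimes I$, the matrix $K$ acts as $-I\otimes\Lambda$. Therefore

$$\begin{aligned}(sI-K)^{-1}(I-\Pi)={}&P\otimes(sI+\Lambda)^{-1}(I-uu^{\mathsf T})\\&+(I-P)\otimes\operatorname{diag}\big(0,\tfrac1{s+t_1},\dots,\tfrac1{s+t_q}\big)\\&+(\chi(s)I+L)^{-1}(I-P)\otimes y(s)y(s)^{\mathsf T}.\end{aligned}$$

Let $s\in\Omega$. Since $\|P\|\le b^2$ and $\|I-P\|\le b$, each of the first two terms has norm at most $b^2/\operatorname{dist}(s,-1+\Sigma)$.

The matrix $(\chi I+L)^{-1}(I-P)$ is the Laplace transform of $e^{-Lt}-P$. Its norm is at most $b/(1+\operatorname{Re}\chi)$ if $\operatorname{Re}\chi>-1$. By the Neumann series, it is at most $2b/|\chi|$ if $|\chi|\ge2\ell$. Both alternatives in (11) thus give

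$$\|(\chi I+L)^{-1}(I-P)\|\lesssim\frac b{(\varphi-\psi)(1+|\chi|)}.$$

By (7), (9), and (10),

$$\|y(s)\|^2\lesssim\frac{\chi(|s|)}{|s|}\lesssim\min\Big\{1,\frac{|\chi(s)|}{|s|}\Big\}\lesssim\frac{1+|\chi(s)|}{1+|s|}.$$

Multiplying the last two bounds and using (7), we obtain

$$\|(sI-K)^{-1}(I-\Pi)\|\lesssim\frac{b^2}{\operatorname{dist}(s,-1+\Sigma)}.\tag{14}$$

*Step 2: the internal models.* Let $M_z$ be the matrix of the $z$-dynamics. For $|\lambda|\le\varrho$, the choice of $\beta$ ensures $\lambda-\beta+\Sigma\subset S_\infty$. For $s\notin S_\infty$ we have

$$(sI-M_z)^{-1}\big((I-\Pi)\otimes I_n\big)=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\varrho}\big((s-\lambda)I-\beta K\big)^{-1}(I-\Pi)\otimes(\lambda I-\tilde A)^{-1}d\lambda.$$

This is verified by multiplying with $sI-M_z$ and applying Cauchy's theorem. By (14), the norm of this matrix is $\lesssim b^2/\operatorname{dist}(s,S_\infty)$.

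*Step 3: the agents.* We have $\|E\|\le1$ and $E(v\otimes u)=N^{-1/2}\mathbf 1$. In the ordering $\xi=(\epsilon,z)$, put

$$V=\begin{bmatrix}N^{-1/2}\mathbf 1\\ v\otimes u\end{bmatrix}\otimes I_n,\qquad W=\begin{bmatrix}0&(w\otimes u)^{\mathsf T}\end{bmatrix}\otimes I_n.$$

Then $MV=V\tilde A$, $WM=\tilde AW$, $WV=I$, $\|V\|\le2b$, and $\|W\|\le b$. In particular, P1 holds.

The agents obey $\dot\epsilon=(I_N\otimes(\tilde A-BH))\epsilon+(E\otimes BH)z$. Outside $S_\infty$, we have $\|(sI-\tilde A+BH)^{-1}\|\lesssim(1+|s|)^{-1}$. The projection $I-VW$ has norm $\lesssim b^2$ and replaces $z$ by $((I-\Pi)\otimes I_n)z$. The cascade structure and Step 2 therefore give

$$\|(sI-M'')^{-1}\|=\|U^{\mathsf T}(sI-M)^{-1}(I-VW)U\|\lesssim\frac{b^2}{\operatorname{dist}(s,S_\infty)}.$$

This also excludes eigenvalues of $M''$ outside $S_\infty$.

Finally, put $r_0=2\|M\|+\gamma$ and $r=3r_0\lesssim\ell^p$. If $|s|\le r_0$, the nearest point of $S_\infty$ has modulus at most $r$, so $\operatorname{dist}(s,S_\infty)=\operatorname{dist}(s,S)$. If $|s|>r_0$, the resolvent has norm at most $2/|s|\le4/\operatorname{dist}(s,S)$. This proves P2. ∎

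## VI. The Minimal Bandwidth: Directed Graphs

**Theorem 2.** *Under Assumptions 1–3, there is a constant $c_0\ge e$, independent of the graph, such that for all $c\ge c_0$,*

$$\Big(1+\frac R{\log(cN)}\Big)^{2-2\theta/\pi}\lesssim r^\star(\mathcal G,c)\lesssim\Big(1+\frac R{\log c}\Big)^{2-2\theta/\pi}.$$

*In particular, the right side is the exact order of $r^\star$ if $c\ge\max\{c_0,N\}$. The upper bound is attained with $O(\log^2N)$ controller states per agent.*

*Proof.* The lower bound follows from Lemma 3 and $r\ge\gamma$.

For the upper bound, take a spanning tree of depth $R$ and call its root $1$. Denote the parent of $k$ by $k^-$ and the depth of $k$ by $h_k$. For $\kappa\in(0,1]$, define weights from the leaves upward by

$$\omega_k=\kappa+(1+\kappa)\sum_{j:\,j^-=k}\omega_j\quad(k\ne1),\qquad\omega_1=Ne^{\kappa R}.$$

Expanding the recursion gives $\sum_{k\ne1}\omega_k=\sum_j\big((1+\kappa)^{h_j}-1\big)\le\omega_1$. Moreover,

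$$\omega_k-\sum_{j:\,j^-=k}\omega_j=\frac{\kappa(1+\omega_k)}{1+\kappa}\ge\frac\kappa2(1+\omega_k)\qquad(k\ne1).\tag{15}$$

Give agent $k$ two scalar variables $f_k$ and $y_k$, with

$$\dot f_1=0,\qquad\dot f_k=f_{k^-}-f_k\quad(k\ne1),\qquad\dot y_k=\kappa(f_k-y_k).$$

Let $-L_0$ be the matrix of this system in the coordinates $(\sqrt{\omega_k}f_k,\,y_k)$. Its diagonal part, its parent-to-child part, and its $f$-to-$y$ part each have norm at most $1$. Hence $\|L_0\|\le3$.

Let $v$ be the state with all $f_k=y_k=N^{-1/2}$, and let $w^{\mathsf T}$ be the functional $\sqrt Nf_1$. These are null vectors of $L_0$, with $w^{\mathsf T}v=1$, $\|v\|^2\le3e^{\kappa R}$, and $\|w\|\le1$.

Put $\tilde f_k=f_k-f_1$, $X=\sum_k\omega_k\tilde f_k^2$, and $Y=\sum_k(y_k-f_1)^2$. Then $X+Y$ is the squared norm of the state after applying $I-vw^{\mathsf T}$. By (15),

$$\dot X\le\sum_{k\ne1}\omega_k(\tilde f_{k^-}^2-\tilde f_k^2)\le-\frac\kappa2\Big(X+\sum_k\tilde f_k^2\Big),\qquad\dot Y\le\kappa\sum_k\tilde f_k^2-\kappa Y.$$

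Thus $X+Y/2$ decays at least at the rate $\kappa/2$. It follows that $L=4L_0/\kappa$ is a $(12/\kappa,\,4e^{\kappa R/2})$-prototype, with $y_k$ as the coordinate $i(k)$.

Choose $\kappa=\min\{1,\log c/(2R)\}$. Theorem 1 gives a coupling with bandwidth $\lesssim\kappa^{-p}$ and sensitivity at most $C\sqrt c$. The latter is at most $c$ if $c_0$ is large. The bound on the order follows from $12/\kappa\le24N$. ∎

**Example 1 (Platoons).** Let $\mathcal G$ be a path, either bidirectional or predecessor-following. The map $f_k=k$ and (1) give $\rho\gtrsim N$. Lemma 3 and Theorem 2 then yield

$$r^\star\asymp\Big(1+\frac N{\log c}\Big)^{2-2\theta/\pi}\qquad\text{for all }c\ge c_0.$$

At fixed sensitivity, the damping ratios $0$, $1/2$, and $1/\sqrt2$ cost bandwidths of order $N$, $N^{4/3}$, and $N^{3/2}$. Allowing polynomial sensitivity saves only a power of $\log N$. A size-independent bandwidth is possible exactly when $\log c\gtrsim N$. This is a counterpart of the phenomenon in [8] that holds for every coupling (4).

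## VII. The Minimal Bandwidth: Undirected Graphs

At fixed sensitivity, the depth $R$ can overestimate the difficulty, since a few remote agents need not slow down the group. Furthermore, the controller states in (13) do not yet respond to disturbances acting on the agents. This section addresses both points.

**Lemma 6.** *Every connected undirected graph has edge weights $\omega_e\ge0$ such that the numbers $d_k=1+\sum_{e\ni k}\omega_e$ satisfy $\sum_kd_k=2N$ and*

$$\sum_kd_k(f_k-\bar f)^2\le(16\tau)^2\sum_{e=\{k,j\}}\omega_e(f_k-f_j)^2\qquad\text{for all }f\in\mathbb R^N.\tag{16}$$

*Proof.* We claim that every vector-valued $f$ with $\bar f=0$ and $\|f\|_{\rm rms}=1$ has an edge on which

$$(16\tau)^2\|f_k-f_j\|^2-\|f_k\|^2-\|f_j\|^2-2\ge0.\tag{17}$$

Suppose not, and put $a_k=(1+\|f_k\|^2)^{1/2}$. On every edge,

$$|a_k-a_j|\le\|f_k-f_j\|<\frac{(a_k^2+a_j^2)^{1/2}}{16\tau}.$$

Since $16\tau>11$, the ratio of the larger of $a_k,a_j$ to the smaller is below $\sqrt2$. Hence $\|f_k-f_j\|\le\min\{a_k,a_j\}/(8\tau)$. It follows that both $\log a_k$ and the unit vector $g_k=(1,f_k)/a_k$ change by at most $1/(8\tau)$ along an edge. For $g$, this uses that the projection onto a ball is nonexpansive.

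Let $m$ be the mean of $\log a_k$, and put $l_k=\log a_k-m$. By the definition of $\tau$, both $\|l\|_{\exp}$ and $\|g-\bar g\|_{\exp}$ are at most $1/8$. From $(e^{l}-1)^2\le e^{2|l|}-1$, Jensen's inequality, and (1), we obtain

$$\|e^lg-\bar g\|_{\rm rms}\le\sqrt{2^{1/4}-1}+\frac{\sqrt2}8<0.62.$$

On the other hand, $e^{l_k}g_k=e^{-m}(1,f_k)$. This map has rms distance at least $e^{-m}$ from every constant. The mean of $a_k^2$ is $2$, so Jensen's inequality gives $e^{-m}\ge1/\sqrt2>0.7$. This contradiction proves the claim.

The left side of (17) is affine in the Gram matrix $X$ of $f$. That matrix ranges over the compact convex set $\{X\succeq0,\ X\mathbf 1=0,\ \operatorname{tr}X=N\}$. By the minimax theorem, there is a probability vector $(y_e)$ on the edges under which the left side of (17) has nonnegative mean for every such $X$. Put $\omega_e=Ny_e/2$ and take $X$ of rank one. This gives (16). ∎

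Since (16) is an LMI in the weights, they can be found by semidefinite programming.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathcal G$ be undirected with maximum degree $\Delta$. After enlarging $c_0$ if necessary, every $c\ge c_0$ satisfies*

$$\max\Big\{\Big(\frac\rho{\log c}\Big)^p,\ \frac\tau{c^4\Delta}\Big\}\lesssim r^\star(\mathcal G,c)\lesssim\tau^p.$$

*The upper bound is attained by a coupling that reacts cooperatively: if $z(0)=0$, then each $\epsilon_k(t)-e^{\tilde At}\bar\epsilon(0)$ contains only modes with poles in $S$.*

*Proof.* The lower bounds are Lemmas 3 and 4.

Take the weights from Lemma 6, orient the edges arbitrarily, and define

$$(Dx)_e=\sqrt{\omega_e}\Big(\frac{x_k}{\sqrt{d_k}}-\frac{x_j}{\sqrt{d_j}}\Big),\qquad e=(k,j).$$

Then $\|D\|\le\sqrt2$ and $D\sqrt d=0$, where $\sqrt d$ has entries $\sqrt{d_k}$. If $x\perp\sqrt d$, then $f_k=x_k/\sqrt{d_k}$ has $d$-weighted mean zero. Hence

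$$\|x\|^2\le\sum_kd_k(f_k-\bar f)^2\le(16\tau)^2\|Dx\|^2.$$

Assign each edge coordinate to one of its endpoints, and put

$$L=\begin{bmatrix}0&32\tau D^{\mathsf T}\\-32\tau D&2I\end{bmatrix},\qquad v=\frac1{\sqrt N}\begin{bmatrix}\sqrt d\\0\end{bmatrix},\qquad w=\frac v2.$$

The singular value decomposition of $D$ splits $-L$ orthogonally into a zero block along $v$, scalar blocks $-2$, and blocks

$$\dot x=-\varsigma y,\qquad\dot y=\varsigma x-2y,\qquad\varsigma\ge2.$$

On each of the latter, $e^{2t}\big(\varsigma(x^2+y^2)-2xy\big)$ is constant. Therefore $\|e^{-Lt}-vw^{\mathsf T}\|\le\sqrt3e^{-t}$, and $L$ is a $(50\tau,2)$-prototype whose coordinates $i(k)$ are the node coordinates. Theorem 1 gives bandwidth $\lesssim\tau^p$ at sensitivity $\lesssim1$.

For the cooperative reaction, denote the controller state in (13) by $\hat z$ and implement instead

$$z=\hat z-2(E^{\mathsf T}\otimes I_n)\epsilon.$$

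This transformation acts within each agent. Differentiating it and using (3) gives a coupling of the form (4). The transformation of $\xi$ leaves $\epsilon$ unchanged, and both it and its inverse have norm at most $3$. The sensitivity thus grows by a factor of at most $9$.

If $z(0)=0$, then in the coordinates of Theorem 1,

$$W\xi(0)=\big((E(v\otimes u))^{\mathsf T}\otimes I_n\big)\epsilon(0)=\sqrt N\,\bar\epsilon(0).$$

Hence the synchronous component of $\epsilon_k(t)$ is $e^{\tilde At}\bar\epsilon(0)$. The remainder evolves in $\ker W$, on which $M$ is similar to $M''$. ∎

**Corollary 1.** *Fix $c\ge c_0$, and let constants depend also on $c$ and on the graph class. For connected undirected graphs:*

1. *In general, $\tau^p(\log N)^{-p/2}\lesssim r^\star\lesssim\tau^p$.*
2. *On every class that excludes a fixed minor, such as the planar graphs, $r^\star\asymp\tau^p$.*
3. *On every class of bounded degree, $r^\star$ is bounded if and only if $\tau$ is bounded. If $\theta=\pi/2$, then $r^\star\asymp\tau$ on such a class.*

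*Proof.* Statements 1 and 3 follow from Theorem 3 and Lemma 1.

For statement 2, we use the average-distortion embedding of [21, Section 4], which builds on work of Rabinovich and of Klein, Plotkin, and Rao. On a connected graph excluding a fixed minor, it provides a real nonexpansive $f$ with

$$\sum_{k,j}\operatorname{dist}(k,j)^2\lesssim\sum_{k,j}(f_k-f_j)^2.$$

The left side is at least $2N^2\tau_2^2$, and by (1) the sum on the right is at most $4N^2\rho^2$. Lemma 1 now gives $\tau\asymp\rho$. ∎

**Remark 2.** Relative states suffice for the bandwidth $O((\lambda_N/\lambda_2)^{1-\theta/\pi})$. In the proof of Theorem 3, replace $32\tau D$ by $2/\sqrt{\lambda_2}$ times the incidence matrix. Take $v=w=(N^{-1/2}\mathbf 1,0)$ and $z=\hat z-(E^{\mathsf T}\otimes I_n)\epsilon$. Since $EE^{\mathsf T}=I$ and $\Lambda u=0$, the agent states enter the coupling only through the differences $\epsilon_j-\epsilon_k$. At fixed sensitivity, this design has optimal order on bidirectional platoons and on the grids in Table I.

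**Example 2 (Sparse random networks).** Let $\mathcal G$ be the giant component of a uniform random graph whose average degree tends to a fixed number greater than one. We use the structure theorem of [22, Section 2.2 and Theorem 4.2]. There is a constant $\alpha>0$ such that, with probability tending to one, $\mathcal G$ has $m=O(N)$ edges and contains a subgraph, the *core*, with three properties:

- The core has conductance at least $\alpha$.
- For each $t$, at most $me^{-\alpha t}$ components of its complement are incident to $t$ or more edges.
- Each core node is adjacent to at most $1/\alpha$ of these components.

We show that $\tau=O(1)$, with constants depending on the average degree. Let $f$ be nonexpansive, and let $x$ be its mean under the stationary measure of the random walk on the core. By Cheeger's inequality, the corresponding variance is at most $\alpha^{-2}$. Hence the set $\mathcal A$ of core nodes with $\|f_k-x\|\le\sqrt2/\alpha$ has measure at least $1/2$.

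Adding its neighbors enlarges a set of measure at most $1/2$ by a factor of at least $1+\alpha$. Every core node has measure at least $1/(2m)$. Thus only $O(N(1+\alpha)^{-t})$ core nodes are at distance $t$ or more from $\mathcal A$.

Now consider a node outside the core at distance at least $2t$ from $\mathcal A$. Either its component has at least $t$ nodes, or that component is attached to one of the core nodes just counted. A component has no more nodes than incident edges. The number of such nodes is therefore

$$O\big(Ne^{-\alpha t/2}+Nt(1+\alpha)^{-t}\big).$$

Relations (2) and (1) give $\tau=O(1)$, and Theorem 3 gives $r^\star=O(1)$.

With probability tending to one, $\mathcal G$ also contains a path of degree-two nodes of length $\gtrsim\log N$ [22, Section 1]. Hence $\lambda_2\lesssim\log^{-2}N$, and by Remark 1 the coupling (6) needs unbounded bandwidth at fixed sensitivity.

Table I collects the comparisons. For the grid, a coordinate function shows that $\rho$ has the order of the diameter. For the binary tree, the depth with opposite signs on the two subtrees does the same.

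**Table I.** Orders of the bandwidth on undirected graphs for fixed $c\ge c_0$, with $p=2-2\theta/\pi$.

| Graph | Lower bound for the static coupling (6) | Optimum $r^\star$ |
|---|---|---|
| Platoon | $N^2$ | $N^p$ |
| Grid with equal sides, fixed dimension $d$ | $N^{2/d}$ | $N^{p/d}$ |
| Complete binary tree | $N$ | $(\log N)^p$ |
| Giant component, with high probability | $\log^2N$ | $1$ |

## VIII. Conclusion

For identical linear agents and linear time-invariant couplings, a damping ratio $\cos\theta$ raises the relevant length scale of the network to the power $2-2\theta/\pi$ in the required bandwidth. A Green function argument shows that no controller order or structure avoids this cost, and rational constant-phase filters attain it. The law is sharp on all directed graphs with a spanning tree when $c\ge\max\{c_0,N\}$. At fixed sensitivity, it is sharp on platoons and on undirected graphs excluding a fixed minor.

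At fixed sensitivity, polylogarithmic gaps remain for general graphs. Closing them, and treating non-identical agents, are open problems.

## References

[1] G. S. Seyboth, W. Ren, and F. Allgöwer, "Cooperative control of linear multi-agent systems via distributed output regulation and transient synchronization," *Automatica*, vol. 68, 2016. Numbering follows arXiv:1406.0085.

[2] M. Chilali and P. Gahinet, "$H_\infty$ design with pole placement constraints: An LMI approach," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[3] N. Zaupa, L. Zaccarian, I. Queinnec, S. Tarbouriech, and G. Giordano, "Controlling identical linear multi-agent systems over directed graphs," arXiv:2312.15929.

[4] D. Wang, W. Chen, K. H. Johansson, and L. Qiu, "Scalable controller design for consensus with performance considerations: A phase-theoretical approach," *Proc. IEEE CDC*, 2025.

[5] Z. Sun, S. Jiang, X. Peng, X. Zhu, X. He, and H. Geng, "Decentralized certification of regional pole placement via positive functions with application to DC microgrids," arXiv:2605.13529.

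[6] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability of vehicular platoons," arXiv:0812.1030.

[7] H. Hao and P. Barooah, "Asymmetric control achieves size-independent stability margin in 1-D flocks," *Proc. IEEE CDC*, 2011.

[8] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] E. Tegling, R. H. Middleton, and M. M. Seron, "Scalability and fragility in bounded-degree consensus networks," arXiv:1907.02717.

[11] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, vol. 31, 1998.

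[12] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, 1998.

[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[15] M. Siami, "Stability and robustness analysis of commensurate fractional-order networks," arXiv:2011.04204.

[16] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[17] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[18] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, 1998.

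[19] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[20] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816.

[21] P. Biswal, J. R. Lee, and S. Rao, "Eigenvalue bounds, spectral partitioning, and metrical deformations via flows," *J. ACM*, vol. 57, 2010; arXiv:0808.0148.

[22] I. Benjamini, G. Kozma, and N. Wormald, "The mixing time of the giant component of a random graph," *Random Struct. Algorithms*, vol. 45, 2014; arXiv:math/0610459.
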